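\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\begin{document}
\title{Exact EF1 and Pareto Optimality for 2-Valued Valuations Under Partition Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact EF1 and PO for 2-Valued Valuations Under Partition Matroids}
\institute{}
\maketitle

\begin{abstract}
Indivisible items are to be divided among agents with additive valuations so that every bundle is independent in a matroid. For 2-valued ($\{1,a\}$) valuations, Wang, Chen and Nong showed that maximum Nash social welfare (Max-NSW) gives a Pareto optimal (PO) allocation that is $\max\{1/a^2,1/2\}$-approximately envy-free up to one item (EF1). We ask whether this loss of fairness is caused by the constraint or by the rule. For partition matroids, it is caused by the rule.

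We first show that the worst-case ratio of Max-NSW is exactly $a^2/(2a^2-1)$ under partition matroids, and more generally under base-orderable matroids. Our main result is that under partition matroids, for any number of agents with 2-valued valuations, some allocation is exactly EF1 and fractionally PO. The categories must be common to all agents, but the capacities may differ. The result also holds when each agent scales her values in each category by her own factor, and when some categories have arbitrarily many values on which the agents agree up to such factors. The proof uses a fixed point and does not give a polynomial-time algorithm.
\end{abstract}

\section{Introduction}

An allocation of indivisible items is usually judged by two standards. For fairness, one asks for envy-freeness up to one item (EF1). For efficiency, one asks for Pareto optimality (PO). With additive valuations and no constraints, a single rule meets both: maximize the Nash social welfare, the product of the agents' utilities~\cite{caragiannis}.

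Often not every bundle is allowed. A student may take only a few courses from each department, and a nurse may work only a few shifts in each week. Such limits form a partition matroid: the items are divided into categories, and each category has a capacity. Under matroid constraints, a Max-NSW allocation is $1/2$-EF1, and this ratio is tight already for partition matroids~\cite{cookson,wang}.

Wang, Chen and Nong~\cite{wang} also considered 2-valued valuations, where each agent values each item at $1$ or at $a>1$. Without constraints, this is a domain on which Max-NSW is especially fair~\cite{amanatidis}. Under matroid constraints, they proved that it is $\max\{1/a^2,1/2\}$-EF1, which improves on the general bound only when $a<\sqrt2$. This suggests the question of the present paper.
\begin{quote}
For 2-valued valuations, how much fairness does Max-NSW really lose, and how much of that loss must every Pareto optimal allocation suffer?
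\end{quote}
We answer both parts for partition matroids.

\subsection{Our Contribution}

Table~\ref{tab} lists the results. They hold for any number of agents.

\subsubsection{Matroid Constraints. (Section 3)}
Let all item values lie in $[1,a]$. Under a base-orderable matroid, every Max-NSW allocation is $a^2/(2a^2-1)$-EF1. For every $a>1$, this ratio exceeds $\max\{1/a^2,1/2\}$ and is tight, even for two agents with $\{1,a\}$-valued valuations under a partition matroid. We also observe that a leximin allocation is $1/a$-EF1 under any matroid.

\subsubsection{Partition Matroid Constraints. (Section 4)}
For $\{1,a\}$-valued valuations, there is always an allocation that is exactly EF1 and fractionally Pareto optimal (fPO), even if the agents have different capacities on the common categories. More generally, it suffices that each category $C$ has one of the following types.
\begin{itemize}
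\item[(A)] \emph{2-valued with a common ratio.} There are $0\le \ell<h$ and $\theta_1,\dots,\theta_n\ge0$ with $v_i(g)\in\{\ell\theta_i,h\theta_i\}$ for every agent $i$ and every $g\in C$.
\item[(B)] \emph{Proportional.} There are $w:C\to\mathbb R_{\ge0}$ and $\theta_1,\dots,\theta_n\ge0$ with $v_i(g)=\theta_iw(g)$ for every agent $i$ and every $g\in C$.
\item[(C)] \emph{2-valued and plentiful.} Each agent has at most two distinct item values on $C$, and $|C|$ is at least the sum of the agents' capacities for $C$.
\end{itemize}
The type and its parameters may vary from category to category. In types (A) and (C), the agents may disagree arbitrarily about which items have the higher value. A category with one item is proportional, so the result contains the existence of EF1 and fPO allocations for unconstrained additive valuations~\cite{bkv}.

The three types share one property. Split each agent into slots that hold one item each, and give every slot a weight. Then an assignment of maximum weighted value can be found by comparing weights \emph{two at a time}. We prove that this property alone makes EF1 and fPO compatible.

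\begin{table}[t]
\centering\small
\caption{EF1 ratios guaranteed together with PO. The previous bound for $\{1,a\}$-valued valuations and any number of agents is $\max\{1/a^2,1/2\}$~\cite{wang}.}\label{tab}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{llll}
\toprule
Constraints & Valuations & Allocation & Ratio\\
\midrule
Matroids & values in $[1,a]$ & leximin & $1/a$\\
Base-orderable matroids & values in $[1,a]$ & Max-NSW & $\frac{a^2}{2a^2-1}$ (tight)\\
Partition matroids & $\{1,a\}$-valued & Corollary~\ref{cor:main} & $1$\\
Partition matroids & types (A), (B), (C) & Corollary~\ref{cor:main} & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Biswas and Barman~\cite{biswas} found complete EF1 allocations under a common partition matroid, and Dror et al.~\cite{dror} studied agent-specific capacities. Exact EF1 is known to be compatible with PO under matroid constraints for binary valuations~\cite{babaioff,benabbou} and for identical valuations~\cite{biswas,mackenzie,wang}. Under a common partition matroid, Shoshan et al.~\cite{shoshan} proved compatibility for two agents. For $n$ agents and $r$ categories, Igarashi and Meunier~\cite{igarashi} obtained a PO allocation in which each agent can be made envy-free by reallocating at most $\min\{r+1,n\}(n-1)$ items.

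The closest exact result is due to Kawase and Mahara~\cite{kawase}. They compute, in polynomial time, an EF1 and fPO allocation into bundles of equal size when each agent has two item values. In our terms, this is a single category of type (C). With several categories, such solutions cannot simply be combined: envy accumulates, and the agents may gain by trading across categories.

Our existence proof builds on several earlier ideas. Certifying EF1 by prices is due to Barman et al.~\cite{bkv}. Igarashi and Meunier~\cite{igarashi} applied a fixed-point argument to welfare weights. Mahara~\cite{mahara} combined such an argument with prices and an acyclic tie structure to obtain EF1 and PO for unconstrained chores, and we follow the outline of that proof. Slots with perturbed weights appear in~\cite{kawase}. Assignment prices for rescaled utilities were used by Braverman~\cite{braverman} in connection with the pseudo-markets of Hylland and Zeckhauser~\cite{hz}. What we add is the comparison property, its verification for 2-valued categories, and a tie-breaking procedure that uses it under capacities.

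\section{Preliminaries}

An instance has a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a finite set $M$ of items. Agent $i$ has an additive valuation $v_i:2^M\to\mathbb R_{\ge0}$. We write $T+g$ and $T-g$ for $T\cup\{g\}$ and $T\setminus\{g\}$, and $z^+$ for $\max\{z,0\}$. The symbol $\bot$ stands for ``no item'' and has value $0$ for everyone.

\subsection{Matroids}

A \emph{matroid} $(M,\mathcal F)$ is a nonempty family of \emph{independent} sets that is closed under taking subsets and has the following property: if $I,J\in\mathcal F$ and $|I|<|J|$, then $I+g\in\mathcal F$ for some $g\in J\setminus I$. Its maximal independent sets are its \emph{bases}. See~\cite{schrijver} for the standard facts that we use.

\begin{definition}[Base-Orderable Matroid]
A matroid is base-orderable if any two bases $B,B'$ admit a bijection $f:B\to B'$ such that $B-g+f(g)$ and $B'-f(g)+g$ are bases for all $g\in B$.
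\end{definition}

\begin{definition}[Partition Matroid Constraints]
The items are partitioned into categories $C_1,\dots,C_r$, and agent $i$ has an integer capacity $k_{ic}\ge0$ for $C_c$. Her feasible bundles are $\mathcal F_i=\{T\subseteq M:|T\cap C_c|\le k_{ic}\text{ for all }c\}$.
\end{definition}

Partition matroids and laminar matroids are base-orderable. The graphic matroid of $K_4$ is not. In Section~3, all agents share one matroid, so $\mathcal F_i=\mathcal F$.

\begin{lemma}\label{lem:pair}
Let $I,J$ be disjoint independent sets of a base-orderable matroid. There are a set $J_0\subseteq J$ of size $\min\{|I|,|J|\}$ and an injection $\phi:J_0\to I$ such that $I-\phi(g)+g$ and $J-g+\phi(g)$ are independent for all $g\in J_0$, and $I+g$ is independent for all $g\in J\setminus J_0$.
\end{lemma}
\begin{proof}
Choose $D\subseteq J$ and $D'\subseteq I$ so that $I\cup D$ and $J\cup D'$ are maximal independent subsets of $I\cup J$. These two sets have the same span, so one set of items outside $I\cup J$ extends them to bases $B$ and $B'$. The bijection $f$ fixes each $g\in B\cap B'$, since otherwise $B'-f(g)+g$ would be too small to be a base. Hence $f$ pairs $I\setminus D'$ with $J\setminus D$, and each pair can be exchanged. In addition, form $\min\{|D|,|D'|\}$ disjoint pairs between $D$ and $D'$. Exchanging such a pair gives subsets of $B$ and $B'$. There are now $\min\{|I|,|J|\}$ pairs, and every unpaired item of $J$ lies in $D$.
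\qed
\end{proof}

\subsection{Fairness and Efficiency Criteria}

An \emph{allocation} $A=(A_1,\dots,A_n)$ consists of disjoint bundles $A_i\in\mathcal F_i$. It is \emph{complete} if every item is allocated.

\begin{definition}[EF1]
An allocation $A$ is $\alpha$-EF1 if for all $i,j\in N$ there is $Z\subseteq A_j$ with $|Z|\le1$ such that
\[
v_i(A_i)\ge\alpha\cdot v_i(T)\qquad\text{for all }T\subseteq A_j\setminus Z\text{ with }T\in\mathcal F_i .
\]
It is (exactly) EF1 if this holds with $\alpha=1$.
\end{definition}
Under a common matroid, this is the usual condition $v_i(A_i)\ge\alpha\, v_i(A_j\setminus Z)$. With different capacities, it is the notion of feasible envy from~\cite{dror}.

\begin{definition}[PO and fPO]
An allocation is PO if no allocation is weakly better for all agents and strictly better for one. It is fPO if no lottery over allocations has this property in expectation.
\end{definition}
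An allocation that maximizes $\sum_i\lambda_iv_i(A_i)$ for some positive weights $\lambda_i$ is fPO, and hence PO.

A \emph{Max-NSW} allocation maximizes the number of agents with positive utility and, subject to that, the product of their utilities. A \emph{leximin} allocation lexicographically maximizes the vector of utilities sorted in nondecreasing order. Both are PO.

\section{Matroid Constraints}

This section determines how much fairness Max-NSW loses under base-orderable matroids, and compares it with leximin.

\subsection{Max-NSW Allocations}

We begin with the negative result.

\begin{lemma}\label{lem:bad}
For every $a>1$ and $\varepsilon>0$, there is an instance with two agents, $\{1,a\}$-valued valuations and a common partition matroid in which no Max-NSW allocation is $\bigl(\frac{a^2}{2a^2-1}+\varepsilon\bigr)$-EF1.
\end{lemma}
\begin{proof}
Let $k$ be large and $t=\lfloor k(a-1/a)\rfloor$. Category $C_1$ has $2k$ items and capacity $k$; each item is worth $a$ to agent 1 and $1$ to agent 2. Category $C_2$ has $t$ items and capacity $t$; each item is worth $1$ to agent 1 and $a$ to agent 2.

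Every PO allocation is complete, so it gives each agent $k$ items of $C_1$. If agent 1 also gets $z$ items of $C_2$, the product of the utilities is
\[
(ak+z)\bigl(k+a(t-z)\bigr)=ak(k+at)+z(k+at-a^2k)-az^2 .
\]
Since $k+at\le a^2k$, the only maximizer is $z=0$. Then $v_1(A_1)=ak$, whereas $v_1(A_2-g)\ge ak+t-a$ for every $g\in A_2$. As $k\to\infty$, the ratio $ak/(ak+t-a)$ tends to $a^2/(2a^2-1)$.
\qed
\end{proof}

The matching guarantee refines the exchange argument of~\cite{cookson,wang}. We also count the value that the envied agent receives in return.

\begin{theorem}\label{thm:nsw}
If all item values lie in $[1,a]$, then every Max-NSW allocation under a common base-orderable matroid is $\frac{a^2}{2a^2-1}$-EF1 and PO.
\end{theorem}
\begin{proof}
Let $A$ be a Max-NSW allocation. If some bundle is empty, then no bundle has two items, because moving one of them would increase the number of agents with positive utility. In that case $A$ is EF1. So assume that all bundles are nonempty.

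Fix $i\ne j$, and put $u=v_i(A_i)$ and $u'=v_j(A_j)$. Apply Lemma~\ref{lem:pair} with $I=A_i$ and $J=A_j$, and set $\phi(g)=\bot$ for unpaired $g\in A_j$. For $g\in A_j$, let
\[
d_i(g)=v_i(g)-v_i(\phi(g)),\qquad d_j(g)=v_j(g)-v_j(\phi(g)).
\]
Let $P=\{g\in A_j:d_i(g)>0\}$. If $P=\emptyset$, then $i$ does not envy $j$, so assume $P\neq\emptyset$. Exchanging $g\in P$ with $\phi(g)$ is feasible, and thus $(u+d_i(g))(u'-d_j(g))\le uu'$. This gives $d_j(g)>0$ and $d_i(g)(u'-d_j(g))\le u\,d_j(g)$.

Choose $g^*\in P$ with the largest $d_j(g^*)$, and define
\[
Q=u'-d_j(g^*),\qquad L=u'-\sum_{g\in P}d_j(g)=\sum_{g\in P}v_j(\phi(g))+\sum_{g\in A_j\setminus P}v_j(g).
\]
Each paired $g\in A_j$ contributes at least $1$ to $L$, so $Q\ge L\ge\min\{|A_i|,|A_j|\}\ge1$. By the choice of $g^*$,
\begin{equation}\label{eq:swap}
d_i(g)\le\frac uQ\,d_j(g)\qquad\text{for all }g\in P.
\end{equation}
Summing over $P-g^*$ yields
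\[
v_i(A_j-g^*)\le u+\sum_{g\in P-g^*}d_i(g)\le u+\frac uQ(Q-L)=\Bigl(2-\frac LQ\Bigr)u .
\]
It remains to show that $Q\le a^2L$.

\noindent\textit{Case 1.} $|A_i|\ge|A_j|$. Then $Q\le u'\le a|A_j|\le aL$.

\noindent\textit{Case 2.} $|A_i|<|A_j|$. An unpaired item $g\in A_j$ has $d_i(g)\ge1$ and $d_j(g)\le a$. By~\eqref{eq:swap}, $Q\le au\le a^2|A_i|\le a^2L$.
\qed
\end{proof}

\subsection{Leximin Allocations}

The leximin argument for identical valuations~\cite{mackenzie,wang} extends directly to a bounded range of values.

\begin{proposition}\label{prop:lex}
If all item values lie in $[1,a]$, then every leximin allocation under a common matroid is $\frac1a$-EF1 and PO.
\end{proposition}
\begin{proof}
Suppose that $A_j\ne\emptyset$ and $v_i(A_j-g)>a\,v_i(A_i)$ for all $g\in A_j$. Then $v_i(A_j)>v_i(A_i)$. The weighted rank function of a matroid is submodular, so there are $g\in A_j$ and an independent set $T\subseteq A_i+g$ with $v_i(T)>v_i(A_i)$. Moreover, $v_j(A_j-g)\ge v_i(A_j-g)/a>v_i(A_i)$. Giving $T$ to $i$ and $A_j-g$ to $j$ leaves both agents above $v_i(A_i)$, which is a leximin improvement.
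\qed
\end{proof}

For $1<a<(1+\sqrt5)/2$, we have $1/a>a^2/(2a^2-1)$. In this range, leximin therefore has a better worst-case ratio than Max-NSW.

\section{Partition Matroid Constraints}

We now show that under partition matroids the loss can be avoided altogether.

Give agent $i$ exactly $k_{ic}$ \emph{slots} for category $C_c$. Let $S$ be the set of all slots, $S_i$ the set of slots of agent $i$, and $o(s)$ the owner of slot $s$. An \emph{assignment} $x$ gives each slot $s$ either an item $x_s$ of its category or $x_s=\bot$, and uses no item twice. Every assignment induces an allocation, and every allocation arises in this way. Write $y_s(x)=v_{o(s)}(x_s)$. For weights $\mu\in\mathbb R^S_{\ge0}$, call $x$ \emph{$\mu$-optimal} if it maximizes the \emph{weighted value} $\sum_s\mu_sy_s(x)$.

\subsection{Comparison-Based Categories}

Let $\Gamma\subset\mathbb R_{>0}$ be finite and closed under $\gamma\mapsto1/\gamma$. Remove from $\mathbb R^S_{>0}$ all hyperplanes
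\[
\mu_s=\gamma\mu_t\qquad(s\ne t,\ \gamma\in\Gamma).
\]
The connected components of what remains are the \emph{$\Gamma$-chambers}. They are open and convex, and each is determined by the side of each hyperplane on which it lies.

\begin{definition}[Comparison-Based]
An instance is comparison-based if, for some such $\Gamma$, every $\Gamma$-chamber $R$ has an assignment $x(R)$ that is $\mu$-optimal for all $\mu\in R$. A category is comparison-based if the instance formed by its items and slots is.
\end{definition}

\begin{lemma}\label{lem:types}
If every category has type (A), (B) or (C), then the instance is comparison-based.
\end{lemma}
\begin{proof}
The weighted value is a sum over the categories. It therefore suffices to treat one category $C$, and then take the union of the sets $\Gamma$.

For each type, we find a $\mu$-optimal assignment by a procedure that accesses $\mu$ only by comparing numbers $b\mu_s$ and $b'\mu_t$. Here $b$ and $b'$ come from a fixed finite list of nonnegative constants, and all remaining choices are made by a fixed rule. Let $\Gamma$ consist of the ratios of the positive constants in the list. Then the procedure has the same output throughout each chamber, as required.

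In types (A) and (C), call an item \emph{high} for a slot if it has the higher of the owner's two values. The sets of slots that can be matched to distinct high items form a transversal matroid $\mathcal T$. Recall that the greedy algorithm, run in an order of nonincreasing nonnegative weights, finds an independent set of maximum weight.

\smallskip\noindent\textit{Type (A).}
Put $\nu_s=\theta_{o(s)}\mu_s$. Let $G$ be the greedy base of $\mathcal T$ for an order of nonincreasing $\nu_s$. Define the \emph{bid} of slot $s$ as $\beta_s=h\nu_s$ if $s\in G$, and $\beta_s=\ell\nu_s$ otherwise. Serve the $|C|$ slots with the largest bids, or all slots if there are fewer. The served slots in $G$ get distinct high items, and the other served slots get distinct remaining items. Let $q$ be the largest bid of an unserved slot, with $q=0$ if all slots are served. The weighted value of this assignment is at least
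\begin{equation}\label{eq:bids}
\sum_{s\text{ served}}\beta_s=q|C|+\sum_s(\beta_s-q)^+ .
\end{equation}

Now take any assignment $x$, and let $H\in\mathcal T$ be the set of slots that hold high items. At most $|C|$ slots are nonempty, so
\[
\sum_s\mu_sy_s(x)\le q|C|+\sum_s\bigl(\mu_sy_s(x)-q\bigr)^+\le q|C|+\sum_s(\ell\nu_s-q)^++\sum_{s\in H}\psi(\nu_s),
\]
where $\psi(\nu)=(h\nu-q)^+-(\ell\nu-q)^+$. On $\nu\ge0$, the function $\psi$ is nonnegative and piecewise linear with slopes among $0$, $h$ and $h-\ell$, so it is nondecreasing. The greedy order for $\nu_s$ is thus also a greedy order for $\psi(\nu_s)$, and hence $\sum_{s\in H}\psi(\nu_s)\le\sum_{s\in G}\psi(\nu_s)$. With $G$ in place of $H$, the upper bound equals~\eqref{eq:bids}. So our assignment is optimal.

\smallskip\noindent\textit{Type (B).}
Sort the slots by nonincreasing $\theta_{o(s)}\mu_s$ and the items by nonincreasing $w(g)$, and match them in this order. This is optimal by the rearrangement inequality.

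\smallskip\noindent\textit{Type (C).}
Let $\ell_i\le h_i$ be the values of agent $i$, and put $\nu_s=(h_{o(s)}-\ell_{o(s)})\mu_s$. An assignment in which $H$ is the set of slots with high items has weighted value at most $\sum_s\ell_{o(s)}\mu_s+\sum_{s\in H}\nu_s$. The greedy base $G$ of $\mathcal T$ for $\nu$ maximizes this bound. To attain it, give the slots in $G$ high items and fill all other slots, which is possible because there are at least as many items as slots.
\qed
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under partition matroid constraints with common categories and possibly different capacities, every comparison-based instance has an allocation that is EF1 and fPO. If $\sum_ik_{ic}\ge|C_c|$ for every $c$, this allocation can be chosen complete.
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same constraints, an EF1 and fPO allocation exists whenever every category has type (A), (B) or (C). In particular, it exists for $\{1,a\}$-valued valuations, for every $a>1$.
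\end{corollary}

The corollary follows from the theorem and Lemma~\ref{lem:types}. To prove the theorem, we first find weights at which every agent can be made a least spender. We then break the ties at these weights so that spending is balanced up to one item.

\subsection{Prices and Weights}

Fix $\Gamma$ and the assignments $x(R)$. We use a classical fact about the assignment problem.

\begin{lemma}[\cite{demange,leonard}]\label{lem:vcg}
Consider a bipartite graph with sides $S,M$ and edge weights $w_{sg}\ge0$. Let $W$ be the maximum weight of a matching, and $W_{-s}$ the maximum weight of a matching that avoids $s$. Put $\pi_s=W-W_{-s}\ge0$. Then there is $p\in\mathbb R^M_{\ge0}$ such that $\pi_s+p(g)\ge w_{sg}$ on every edge and $\sum_s\pi_s+\sum_gp(g)=W$.
\end{lemma}

Join each slot $s$ to the items $g$ of its category, with $w_{sg}=\mu_sv_{o(s)}(g)$. By weak duality, the \emph{price} $p(g)$ in Lemma~\ref{lem:vcg} must be the least nonnegative number with $p(g)\ge w_{sg}-\pi_s$ on all edges at $g$. Hence $\pi$ and $p$ are continuous functions of $\mu\in\mathbb R^S_{\ge0}$. Put $p(\bot)=0$ and $p(T)=\sum_{g\in T}p(g)$. Then
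\begin{equation}\label{eq:dual}
\mu_sv_{o(s)}(g)-p(g)\le\pi_s\quad\text{if $g=\bot$ or $g$ is in the category of $s$.}
\end{equation}
A $\mu$-optimal assignment $x$ satisfies $W=\sum_s\mu_sy_s(x)\le\sum_s(\pi_s+p(x_s))\le W$. Therefore its unassigned items have price $0$, and
\begin{equation}\label{eq:cs}
p(x_s)=\mu_sy_s(x)-\pi_s\qquad\text{for every }s\in S .
\end{equation}

Fix $\varepsilon>0$ and $\delta\in(0,1]$. Choose numbers $\eta_s\in(1,1+\delta)$ for $s\in S$ such that
\begin{equation}\label{eq:generic}
\prod_{s\in S}\eta_s^{b_s}\notin\langle\Gamma\rangle\qquad\text{for all nonzero }b\in\{-1,0,1\}^S,
\end{equation}
where $\langle\Gamma\rangle$ is the multiplicative group generated by $\Gamma$. This group is countable, so almost every choice works. Note that we perturb the weights of the slots and leave the item values unchanged, so the comparison property is preserved.

Let $\Lambda=\{\lambda\in\mathbb R^N_{\ge0}:\sum_i\lambda_i=1\}$. A point $\lambda\in\Lambda$ determines slot weights $\mu_s=\eta_s\lambda_{o(s)}$, and hence prices. Call an assignment \emph{admissible} at $\lambda$ if it equals $x(R)$ for a chamber $R$ whose closure contains $\mu$. The closures of the chambers cover $\mathbb R^S_{\ge0}$, so admissible assignments exist. By continuity, they are $\mu$-optimal. Define the \emph{spending} of agent $i$ as
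\[
e_i(x)=\varepsilon\lambda_i+\sum_{s\in S_i}p(x_s).
\]
The term $\varepsilon\lambda_i$ will keep the weights positive even when all prices are zero.

\begin{lemma}\label{lem:fix}
There is $\lambda\in\Lambda$ such that every agent $i$ has an admissible assignment $x$ with $e_i(x)=\min_je_j(x)$. This $\lambda$ satisfies
\begin{equation}\label{eq:lower}
\lambda_i\ge\frac{\varepsilon}{n\,(\varepsilon+2v_i(M))}\qquad\text{for all }i\in N.
\end{equation}
\end{lemma}
\begin{proof}
Let $D_i$ be the set of $\lambda\in\Lambda$ at which $i$ is a least spender in some admissible assignment. The sets $D_i$ cover $\Lambda$. They are closed, because there are finitely many chambers and the prices are continuous. If $\lambda_i=0$, then~\eqref{eq:cs} gives $e_i(x)=0$ for every admissible $x$, and so $\lambda\in D_i$.

Let $\rho_i(\lambda)$ be the distance from $\lambda$ to $D_i$ in the maximum norm. Moving the weight $\lambda_i$ to another agent shows that $\rho_i(\lambda)\le\lambda_i$. Hence
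\[
\lambda\mapsto\Bigl(\lambda_i-\rho_i(\lambda)+\frac1n\sum_{j\in N}\rho_j(\lambda)\Bigr)_{i\in N}
\]
is a continuous map from $\Lambda$ to itself. By Brouwer's theorem, it has a fixed point $\lambda$, at which all $\rho_i(\lambda)$ are equal. One of them is zero, so $\lambda\in\bigcap_iD_i$.

Finally, take an agent $j$ with $\lambda_j\ge1/n$ and an admissible $x$ in which $j$ is a least spender. By~\eqref{eq:cs} and $\eta_s\le2$, every agent $i$ satisfies $\varepsilon/n\le e_j(x)\le e_i(x)\le\lambda_i(\varepsilon+2v_i(M))$.
\qed
\end{proof}

\subsection{Breaking the Ties}

Fix $\lambda$ from Lemma~\ref{lem:fix}, together with the corresponding $\mu\in\mathbb R^S_{>0}$, $\pi$ and $p$. Call distinct slots $s,t$ \emph{tied} if $\mu_s=\gamma\mu_t$ for some $\gamma\in\Gamma$.

A \emph{ranking} is a linear order $\sigma$ of $S$. Choose numbers $z_s$ close to $0$, with $z_s>z_t$ whenever $s$ precedes $t$, and consider the point $\mu^z=(\mu_s\exp(z_s))_{s\in S}$. It lies on the same side as $\mu$ of each hyperplane that misses $\mu$. If $\mu_s=\gamma\mu_t$, then $\mu^z_s>\gamma\mu^z_t$ exactly when $s$ precedes $t$. So $\mu^z$ lies in a chamber $R^\sigma$ that depends only on $\sigma$, and the closure of $R^\sigma$ contains $\mu$. Conversely, a chamber whose closure contains $\mu$ is open, so it contains points $\mu^z$ with arbitrarily small and distinct $z_s$.

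The admissible assignments are therefore exactly the assignments $x^\sigma=x(R^\sigma)$. Write $y^\sigma=y(x^\sigma)$. To \emph{demote} a slot means to move it to the end of the ranking. The next lemma is the point of the comparison property: a demotion never harms any other slot.

\begin{lemma}\label{lem:demote}
Let $m_s=\min_\sigma y^\sigma_s$. In any ranking, demoting $s$ changes $y_s$ to $m_s$, weakly increases $y_t$ for every slot $t$ tied with $s$, and leaves all other coordinates of $y$ unchanged.
\end{lemma}
\begin{proof}
Suppose that $s$ immediately precedes $t$ in $\sigma$, and let $\sigma'$ be obtained by exchanging them. If they are not tied, then $R^\sigma=R^{\sigma'}$ and $y^\sigma=y^{\sigma'}$.

Suppose that $\mu_s=\gamma\mu_t$ with $\gamma\in\Gamma$. Take a small $z$ that has $z_s=z_t$ and is otherwise strictly ordered by $\sigma$. The point $\mu^z$ lies on exactly one of the hyperplanes, namely $\{\xi:\xi_s=\gamma\xi_t\}$. This hyperplane cuts a small ball around $\mu^z$ into two halves. The half with $\xi_s>\gamma\xi_t$ lies in $R^\sigma$, and the other half lies in $R^{\sigma'}$. By optimality, the linear function $\xi\mapsto\langle\xi,y^\sigma-y^{\sigma'}\rangle$ is nonnegative on the first half and nonpositive on the second. It thus equals $\kappa(\xi_s-\gamma\xi_t)$ for some $\kappa\ge0$. In other words, the exchange lowers $y_s$ by $\kappa$, raises $y_t$ by $\gamma\kappa$, and changes no other coordinate.

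A demotion of $s$ is a sequence of such exchanges. This proves the claims about the other slots, and shows that $y_s$ does not increase. Any two rankings that end with $s$ are connected by exchanges that do not involve $s$, so they give the same value of $y_s$. This value is therefore $m_s$.
\qed
\end{proof}

A \emph{class} is a connected component of the graph on $S$ in which tied slots are adjacent. Let $\mathcal G$ be the bipartite multigraph whose vertices are the agents and the classes, and in which each slot is an edge joining its owner to its class.

\begin{lemma}\label{lem:forest}
The multigraph $\mathcal G$ is a forest. In particular, no agent has two slots in the same class.
\end{lemma}
\begin{proof}
A cycle, possibly of length two, consists of distinct slots $s_1,t_1,\dots,s_k,t_k$ such that $s_l$ and $t_l$ share a class and $o(t_l)=o(s_{l+1})$, with indices modulo $k$. Each ratio $\mu_{s_l}/\mu_{t_l}$ lies in $\langle\Gamma\rangle$. In the product of these ratios, the factors $\lambda_i$ cancel. Hence $\prod_l\eta_{s_l}/\eta_{t_l}\in\langle\Gamma\rangle$, which contradicts~\eqref{eq:generic}.
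\qed
\end{proof}

Root every tree of $\mathcal G$ at an agent. An agent who is not a root has one \emph{upper} slot, which joins her to her parent class. All other slots are \emph{lower} slots. If $s$ is a lower slot of $j$, then every slot tied with $s$ belongs to a grandchild of $j$. Algorithm~\ref{alg} passes excess spending down these trees.

\begin{algorithm}[ht]
\caption{Tie-breaking by demotions}\label{alg}
Choose a ranking $\sigma$ that maximizes $\min_ie_i(x^\sigma)$, and let $\tau$ be this maximum\;
\ForEach{agent $j$, in order of nondecreasing depth}{
  \ForEach{lower slot $s$ of $j$}{
    \eIf{$e_j(x^\sigma)-p(x^\sigma_s)>\tau$}
      {demote $s$ in $\sigma$\;}
      {mark $s$ and proceed to the next agent\;}
  }
  \If{no slot of $j$ is marked and $j$ has an upper slot}{mark her upper slot\;}
}
\Return $x^\sigma$\;
\end{algorithm}

\begin{lemma}\label{lem:round}
Let $A$ be the allocation induced by the output of Algorithm~\ref{alg}. There are sets $Z_j\subseteq A_j$ with $|Z_j|\le1$ such that
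\begin{equation}\label{eq:pef}
p(A_j\setminus Z_j)\le\tau\le p(A_i)+\varepsilon\lambda_i\qquad\text{for all }i,j\in N .
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:cs}, the price paid in slot $s$ is $\mu_sy_s-\pi_s$. It depends only on $y_s$ and increases with $y_s$.

We first show that all spendings remain at least $\tau$. Consider the demotion of a lower slot $s$ of $j$. By Lemmas~\ref{lem:demote} and~\ref{lem:forest}, the prices paid in the other slots of $j$ do not change, and no other agent spends less. The new price in $s$ is nonnegative. By the test that precedes the demotion, $j$ still spends more than $\tau$. This proves the second inequality in~\eqref{eq:pef}.

Next, we claim that at the end of her turn, agent $j$ spends at most $\tau$ once the price in her marked slot, if any, is deducted. This is immediate if a lower slot is marked. Otherwise, all lower slots of $j$ have been demoted. They lie in different classes, so each of them now has $y_s=m_s$. By Lemma~\ref{lem:fix}, there is a ranking $\sigma_j$ for which $j$ is a least spender, and $e_j(x^{\sigma_j})\le\tau$ by the definition of $\tau$. Since $y_s^{\sigma_j}\ge m_s$ and prices are nonnegative,
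\[
\varepsilon\lambda_j+\sum_{s\in S_j\text{ lower}}(\mu_sm_s-\pi_s)\le e_j(x^{\sigma_j})\le\tau ,
\]
which proves the claim.

A later turn, say of agent $j'$, changes $y$ only on slots of $j'$ and of her grandchildren. None of these agents is $j$, so the price paid in each slot of $j$ remains the same. Let $Z_j$ consist of the item that is finally held in the marked slot of $j$, and let $Z_j=\emptyset$ if there is no such item. This gives the first inequality in~\eqref{eq:pef}.
\qed
\end{proof}

\subsection{Exact EF1 and fPO}

\begin{proof}[of Theorem~\ref{thm:main}]
Choose $\varepsilon>0$ smaller than every positive number of the form $v_i(T)-v_i(T')$ with $i\in N$ and $T,T'\subseteq M$. For $\delta\in(0,1]$, take $\lambda$ from Lemma~\ref{lem:fix}, and let $x$, $A$ and $(Z_j)_j$ be given by Algorithm~\ref{alg} and Lemma~\ref{lem:round}.

As long as some category has both an unassigned item and an empty slot, put the item into the slot. Such an item has price $0$ and nonnegative value, so~\eqref{eq:pef} still holds and $x$ is still $\mu$-optimal. If $\sum_ik_{ic}\ge|C_c|$ for all $c$, then $A$ is now complete.

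Let $i,j\in N$, and let $T\subseteq A_j\setminus Z_j$ with $T\in\mathcal F_i$. Place the items of $T$ into distinct slots of $i$ of the right categories, and let $x'_s$ be the resulting content of $s\in S_i$. By~\eqref{eq:dual} and~\eqref{eq:cs},
\[
\mu_sv_i(x'_s)-p(x'_s)\le\pi_s=\mu_sv_i(x_s)-p(x_s)\qquad\text{for all }s\in S_i .
\]
Sum over $S_i$, and use $\lambda_i\le\mu_s\le(1+\delta)\lambda_i$ and~\eqref{eq:pef}. We obtain
\[
\lambda_iv_i(T)-(1+\delta)\lambda_iv_i(A_i)\le p(T)-p(A_i)\le\varepsilon\lambda_i .
\]
Since $\lambda_i>0$, it follows that
\begin{equation}\label{eq:approx}
v_i(T)\le(1+\delta)\,v_i(A_i)+\varepsilon .
\end{equation}

Now let $\delta\to0$ with $\varepsilon$ fixed. Along a subsequence, $x$ and the sets $Z_j$ are constant and $\lambda$ converges to some $\lambda^*$. The bound~\eqref{eq:lower} does not depend on $\delta$, so all coordinates of $\lambda^*$ are positive. The slot weights converge to $\lambda^*_{o(s)}$, and $x$ remains optimal in the limit. Thus $A$ maximizes $\sum_i\lambda^*_iv_i(A_i)$ over all allocations, and is fPO. Finally, \eqref{eq:approx} becomes $v_i(T)\le v_i(A_i)+\varepsilon$. By the choice of $\varepsilon$, this means $v_i(T)\le v_i(A_i)$, so $A$ is EF1.
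\qed
\end{proof}

\begin{remark}
Common categories are needed in Corollary~\ref{cor:main}. Mackenzie and Suzuki~\cite{mackenzie} showed that EF1 and fPO can conflict when the agents have different matroids, and two values suffice to see this. Let both agents value $g_1,g_2$ at $3$ and $g_3,g_4$ at $1$. Agent 1 may take one item from each of $\{g_1,g_3\}$ and $\{g_2,g_4\}$. Agent 2 may take one item from each of $\{g_1,g_4\}$ and $\{g_2,g_3\}$. The only complete allocations have utilities $(6,2)$ and $(2,6)$, and neither is EF1. In any other allocation, each utility is at most $6$ and their sum is at most $7$, so a lottery over the complete allocations dominates it.
\end{remark}

\section{Conclusions and Future Directions}

For $\{1,a\}$-valued valuations under a partition matroid, the worst-case EF1 ratio of Max-NSW is exactly $a^2/(2a^2-1)$. None of this loss is forced by efficiency: an exactly EF1 and fPO allocation always exists, as it does in every comparison-based instance.

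We leave three questions open. First, can such an allocation be computed in polynomial time for $\{1,a\}$-valued valuations? Second, do Theorem~\ref{thm:nsw} and the compatibility of EF1 and PO for $\{1,a\}$-valued valuations extend to every common matroid? Third, what happens if the ratio of the two values depends on the agent and a category is not plentiful? Such a category need not be comparison-based. For example, take two items and three slots with values $(3,2)$, $(2,0)$ and $(1,1)$. Near $\mu=(1,1,1)$, the optimal assignment is decided by the sign of $\mu_1-2\mu_2+\mu_3$, which involves three weights at once.

\end{document}
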